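# Safe output-feedback model-based reinforcement learning without the curse of dimensionality for smooth systems with a differentiable value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for safe output-feedback model-based reinforcement learning are local, rest on a rank condition, and need a basis that approximates the value function. They also assume that the value function is differentiable. This paper shows that differentiability makes the problem tractable in any dimension. The systems considered are second-order and control-affine, with locally Lipschitz derivatives and a positive definite state penalty that is strongly convex near the origin. The value function is assumed to be differentiable on a sublevel set with compact closure in the safe set.

An output-feedback controller is developed that starts from zero weights and needs no rank condition. It works from every state whose segment to the origin lies in a smaller sublevel set, and it remains safe under small noise and disturbances. Without noise and disturbances, the state converges exponentially and the cost is within $O(\varepsilon)$ of the optimum. The controller evaluates the model and its first derivatives at $O(\varepsilon^{-2}\log(1/\varepsilon))$ points, during a short initial interval. The constants depend on norm bounds for the problem, but not otherwise on the dimension. If differentiability is dropped and the bounds are kept, exponentially many evaluations can be necessary.

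## I. Introduction

An autonomous system that learns while it operates must respect its state constraints from the first instant, often with position sensors alone. Model-based reinforcement learning (MBRL) suits this task because a model can replace physical exploration with simulated experience [2]. To be useful for systems with many states, a method must also limit the amount of simulation it needs.

The barrier transformation (BT) of [3] was combined with actor-critic learning in [4]. In [1], the approach is extended to output feedback for systems in Brunovsky form. The main result there, [1, Theorem 2], establishes local uniform ultimate boundedness of the transformed state and the weight errors. It assumes a continuously differentiable, radially unbounded value function, a rank condition along the closed-loop trajectory, and a set of gain inequalities. Later results treat linear systems with other outputs [5], input constraints [6], and unknown drift [7]. These results also establish ultimate boundedness. They do not bound the excess cost or the number of extrapolation points, and the latter question is explicitly set aside in [7].

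A separate difficulty is the size of the basis. State-following kernels [8] keep it small, but still require excitation. Adaptive max-plus methods [9] come with accuracy guarantees, but their complexity bounds are exponential in the dimension. Methods that optimize one trajectory at a time [10], [11] scale well, but in general they find only stationary points.

Stationary points are known to be stabilizing or optimal under feedback linearizability and convexity conditions [12], [13]. In discrete time, the absence of spurious solutions has been derived from properties of the one-step Bellman problems [14]–[16]. These results are the closest in spirit to the present analysis.

In this paper, the differentiability already assumed in [1] is shown to rule out spurious solutions, with a quantitative bound. Under the smoothness and sublevel-set assumptions of Section II, three results are obtained.

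1. The excess cost of an input is bounded by a constant times the norm of its gradient (Theorem 1). The constant involves no modulus of continuity of the gradient of the value function. For fully actuated systems, differentiability is also necessary for the absence of spurious stationary points.
2. An output-feedback controller achieves safety, exponential convergence, and $O(\varepsilon)$ excess cost with a number of extrapolation points that does not depend on the dimension (Theorem 2). It needs no rank condition and no initial guess. Under the hypotheses of [1] on the value function, any compact set of safe initial states is covered.
3. Without differentiability, the same guarantee requires exponentially many points (Theorem 3).

The controller differs from that of [1], and two hypotheses are stronger. The model and the penalty must have locally Lipschitz derivatives, and the penalty must be positive definite and strongly convex near the origin. Both simulation examples in [1] meet these two requirements.

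Several classical tools are used: invariance of the graph of a differentiable solution of the Hamilton-Jacobi-Bellman (HJB) equation [17], the two-sided comparison argument of [18], local theory near the origin [19], adjoint gradients [20], pre-stabilization [21], and continuation [22]. The lower bound hides a random direction, in the manner of [23]. To the best of my knowledge, the infinite-horizon gradient inequality and the resulting closed-loop guarantee are new.

## II. Problem Formulation

The systems considered are of the form

$$\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u+d,\qquad y=x_1+\nu, \tag{1}$$

where $x=[x_1;x_2]\in\mathbb R^{2n}$ is the state, $u\in\mathbb R^m$ is the input, and $y$ is the measured output. The disturbance $d$ and the noise $\nu$ are bounded and measurable. Let $F(x):=[x_2;f(x)]$ and $G(x):=[0;g(x)]$. The safe set is a box $S:=\prod_i(\underline a_i,\overline a_i)$ with $\underline a_i<0<\overline a_i$. The notation $|\cdot|$ denotes the Euclidean norm and the norms it induces, $\|\cdot\|$ the $L^2(0,\infty)$ norm, and $\|\cdot\|_\infty$ the supremum norm.

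The cost of a trajectory is

$$J:=\int_0^\infty\big(Q(x)+u^TRu\big)\,dt,$$

where $R$ is symmetric positive definite, and $J:=\infty$ if the trajectory leaves $S$. The value function $V^*$ is the infimum of $J$ over square-integrable inputs when $d=0$.

**Assumption 1.** The functions $f,g,Q$ have locally Lipschitz first derivatives on $S$, and $f(0)=0$. The penalty $Q$ is positive definite, and strongly convex near the origin. The pair $(A,B):=(\nabla F(0),G(0))$ is stabilizable.

**Assumption 2.** For a given $\gamma>0$, the set $\Omega:=\{x:V^*(x)<\gamma\}$ has compact closure in $S$.

Fix $\gamma_0\in(0,\gamma)$ and let $\gamma_1:=(\gamma_0+\gamma)/2$. The set of initial states is

$$X_0:=\{x^0: V^*(\lambda x^0)\le\gamma_0\ \text{ for all }\lambda\in[0,1]\}.$$

Select $K$ such that $A_K:=A+BK$ is Hurwitz. Let $P$ solve $A_K^TP+PA_K=-I$, and write $|v|_P:=(v^TPv)^{1/2}$. To keep track of constants, select $\Lambda\ge1$ and a compact convex set $D\subset S$ such that:

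- $D$ contains every point within distance $1/\Lambda$ of $\Omega$;
- $\gamma$, $1/(\gamma-\gamma_0)$, $|K|$, $|P|$, $|P^{-1}|$, $|R|$, and $|R^{-1}|$ are at most $\Lambda$;
- on $D$, $|x|$, $|G|$, and the Lipschitz constants of $F,G,Q$ and their first derivatives are at most $\Lambda$;
- $Q(x)-|x|^2/\Lambda$ is nonnegative on $D$ and convex on $\{|x|\le1/\Lambda\}$.

Such a selection always exists under Assumptions 1 and 2. The system is called *fully actuated* if, in addition, $gg^T\succeq I/\Lambda$ on $D$. Let $\kappa:=2$ in that case, and $\kappa:=1$ otherwise. The symbols $C$ and $c$ denote positive constants that may change between occurrences and **depend only on $\Lambda$**.

The objective is to keep $x$ in $S$ and regulate it to the origin at nearly optimal cost, using $y$ and few evaluations of the model.

In the following, Section III relates the assumptions to the BT and analyzes simulated trajectories. Section IV introduces the state estimator, Section V develops the learning law, and Section VI analyzes the closed-loop system. Section VII examines the role of differentiability through two families of examples.

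## III. Barrier Transformation

The BT is the diffeomorphism $s=b(x)$ from $S$ onto $\mathbb R^{2n}$ with components

$$s_i=\log\frac{\overline a_i(\underline a_i-(x)_i)}{\underline a_i(\overline a_i-(x)_i)}.$$

A penalty $Q'(s)$ in the transformed coordinates corresponds to $Q=Q'\circ b$. In particular, a positive definite quadratic $Q'$ meets the requirements on $Q$ in Assumption 1.

In [1], the value function is assumed to be continuously differentiable and radially unbounded in $s$. In that case, Assumption 2 holds and $V^*$ is differentiable on $\Omega$ for every $\gamma$. Moreover, every compact subset of $S$ lies in $X_0$ once $\gamma_0$ is large. The following lemma shows that stabilizability is then automatic.

**Lemma 1.** *If Assumption 2 and the first two sentences of Assumption 1 hold, and $V^*$ is differentiable at the origin, then $(A,B)$ is stabilizable.*

*Proof.* See Appendix A. ∎

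Since the BT affects only the penalty, the analysis is carried out in the original coordinates. Assumptions 1 and 2 are in force from here on.

### A. Analysis of trajectories

**Definition 1.** A *plan* is a pair $(\xi,w)\in S\times L^2(0,\infty;\mathbb R^m)$. Its trajectory $z$ solves

$$\dot z=\Phi(z,w):=F(z)+G(z)(Kz+w),\qquad z(0)=\xi.$$

Its cost is $\mathcal J(\xi,w):=\int_0^\infty\ell(z,w)\,dt$, where $\ell(z,w):=Q(z)+(Kz+w)^TR(Kz+w)$, and $\mathcal J:=\infty$ if $z$ leaves $S$. The plan is *admissible* if $\mathcal J<\gamma$. Its *excess* is $E:=\mathcal J(\xi,w)-V^*(\xi)$. Its *tail* at time $t$ is the plan $(z(t),w(t+\cdot))$, whose cost is denoted by $\mathcal J_t$.

An admissible trajectory stays in $\Omega$. By dynamic programming, the excess of its tail is nonincreasing in $t$. For $\xi\in\Omega$, $V^*(\xi)=\inf_w\mathcal J(\xi,w)$.

For an admissible plan, $\mu:=|z|+|w|$ satisfies $\|\mu\|\le C\sqrt{\mathcal J}$. On $D$,

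$$|\nabla_z\Phi(z,w)-A_K|\le C(|z|+|w|).$$

Hence, if $\dot z'=\Phi(z',w)+e$, then $Z:=|z'-z|_P$ satisfies

$$\dot Z\le(-c+C\mu)Z+C|e| \tag{2}$$

for as long as $Z\le c$. Since $C\int_s^t\mu\le c(t-s)/2+C'\|\mu\|^2$, any inequality of the form (2) implies, with new constants,

$$Z(t)\le Ce^{-ct}Z(0)+C\int_0^te^{-c(t-s)}|e(s)|\,ds,\qquad \|Z\|+\|Z\|_\infty\le C\big(Z(0)+\|e\|\big). \tag{3}$$

The same argument has two further consequences. First, the transition matrix of $\nabla_z\Phi$ along an admissible plan satisfies $|\Psi(s,t)|\le Ce^{-c(s-t)}$ for $s\ge t$. Second,

$$w=0\text{ on }[T,\infty)\quad\Longrightarrow\quad |z(t)|\le Ce^{-c(t-T)}\text{ for }t\ge T. \tag{4}$$

The *costate* and the *gradient* of an admissible plan are defined as

$$p(t):=\int_t^\infty\Psi(s,t)^T\nabla_z\ell(z(s),w(s))^T\,ds,\qquad \psi:=2R(Kz+w)+G(z)^Tp.$$

Thus $-\dot p=\nabla_z\Phi^Tp+\nabla_z\ell^T$. The costate and the gradient of a tail are the shifts of $p$ and $\psi$.

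**Lemma 2.** *Every admissible plan satisfies $\|z\|_\infty+\|p\|+\|p\|_\infty\le C\sqrt{\mathcal J}$. There are constants $\rho>0$ and $\varsigma\in(0,\gamma)$, determined by $\Lambda$, for which the following hold.*

*(a) If $(\xi,w)$ is admissible and $\Delta:=|\xi'-\xi|+\|w'-w\|\le\rho$, then the trajectory of $(\xi',w')$ stays in $D$, and*

$$\mathcal J(\xi',w')=\mathcal J(\xi,w)+p(0)^T(\xi'-\xi)+\langle\psi,w'-w\rangle+r,\qquad |r|\le C\Delta^2. \tag{5}$$

*(b) The map $(\xi,w)\mapsto(p(0),\psi)$ is bounded by $C$ and $C$-Lipschitz on the set of admissible plans.*

*(c) If $\xi'=\xi$ and both plans cost at most $\varsigma$, then (5) holds with $r\ge c\|w'-w\|^2$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *The function $\min\{V^*,\gamma\}$ is $C$-Lipschitz on $\mathbb R^{2n}$. An optimal plan exists from every $\xi\in\Omega$, and every such plan has $\psi=0$. Every admissible plan satisfies $\mathcal J_t\le E+\gamma e^{-ct}$.*

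*Proof.* See Appendix C. ∎

The following section constructs the state estimate.

## IV. State Estimation

Let $\varepsilon>0$ be the desired accuracy. Let $T:=\lceil k_T\log(1/\varepsilon)\rceil$, where $k_T\ge1$ is a gain, and let $\tau:=\varepsilon/T$. The estimate is generated by the high-gain filter

$$\tau\dot\eta=y-\eta,\qquad \eta(0)=y(0),\qquad \hat x:=[\,y;\ (y-\eta)/\tau\,], \tag{6}$$

which does not use the model. The size of the perturbations is measured by

$$\bar d:=\sup|d|+\sup|\nu|/\tau.$$

Let $\eta_0$ be the response of the filter to $x_1$ alone, and let $\chi:=x_2-(x_1-\eta_0)/\tau$. Since the response to $\nu$ is bounded by $\sup|\nu|$,

$$\dot\chi=-\chi/\tau+\dot x_2,\qquad \chi(0)=x_2(0),\qquad |x-\hat x|\le|\chi|+3\bar d. \tag{7}$$

The following section uses one value of this estimate to learn a plan.

## V. Safe Model-based Reinforcement Learning

### A. Optimality of stationary plans

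The cost $\mathcal J$ is not convex in general. The following theorem shows that its gradient nevertheless controls the excess.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $V^*$ is differentiable on $\Omega$, then every plan with $\mathcal J\le\gamma_1$ satisfies*

$$\mathcal J(\xi,w)-V^*(\xi)\le C\|\psi\|^{\kappa}. \tag{8}$$

*In particular, every admissible plan with $\psi=0$ is optimal.*

*(b) Conversely, if the system is fully actuated and every admissible plan with $\psi=0$ is optimal, then $V^*$ is differentiable on $\Omega$.*

*Proof.* See Appendix D. ∎

The idea is that a plan with a small gradient is close to an exactly optimal plan from a nearby initial state. This is why no quantitative smoothness of $V^*$ is needed.

### B. Actor and critic approximation

Let $h:=1/\lceil\varepsilon^{-1/\kappa}\rceil$. The actor weights are vectors $W_k\in\mathbb R^m$, $0\le k<T/h$. They define $w(t):=W_k$ for $t\in[kh,(k+1)h)$, with $W_k:=0$ for $k\ge T/h$. Let $\mathcal W$ be the space of such functions, and let $\Pi$ be the orthogonal projection onto $\mathcal W$.

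Given $(\xi,w)$, the extrapolation points $z_k$ and the critic weights $p_k$ are computed for $0\le k<2T/h$ as

$$\begin{aligned} z_{k+1}&=z_k+h\Phi(z_k,W_k), & z_0&=\xi,\\ p_k&=p_{k+1}+h\big(\nabla_z\Phi(z_k,W_k)^Tp_{k+1}+\nabla_z\ell(z_k,W_k)^T\big), & p_{2T/h}&=0.\end{aligned} \tag{9}$$

The critic therefore estimates the gradient of the cost-to-go along a single simulated trajectory. Let $\hat\psi(\xi,w)\in\mathcal W$ have the weights $2R(Kz_k+W_k)+G(z_k)^Tp_{k+1}$.

By Lemma 2, there is a constant $\bar\varphi\le C$ such that $|\psi-2Rw|\le\bar\varphi$ for all admissible plans. Define

$$\overline W:=\Lambda(\bar\varphi+1)/2,\qquad \bar E:=\min\{\varsigma/2,\ (\gamma-\gamma_0)/4\}.$$

**Lemma 4.** *Let $k_T$ be large and $\varepsilon$ small, depending only on $\Lambda$. If $(\xi,w)$ is admissible, $w\in\mathcal W$, $\|w\|_\infty\le\overline W$, and $E\le\bar E$, then all $z_k$ lie in $D$, and*

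$$\|\hat\psi-\Pi\psi\|\le Ch,\qquad \|\hat\psi-2Rw\|_\infty\le\bar\varphi+1,\qquad \|\psi\|\le C\big(\|\Pi\psi\|+h\big).$$

*Proof.* See Appendix E. ∎

### C. Update law for the actor weights

The zero plan is optimal at the origin. To avoid the need for an initial guess, the simulated initial state is moved from the origin to a target $\xi^*$ while the weights are updated:

$$\xi^j:=\min\{1,j/M_1\}\,\xi^*,\qquad w^0:=0,\qquad w^{j+1}:=w^j-\alpha\,\hat\psi(\xi^j,w^j),\qquad 0\le j<M. \tag{10}$$

Here $\alpha>0$ and $M_1\in\mathbb N$ are gains. The number of updates is $M:=M_1+1/h$ if $\kappa=1$, and $M:=M_1+T$ if $\kappa=2$.

**Lemma 5.** *Let $V^*$ be differentiable on $\Omega$. There are gains $\alpha,M_1,k_T$, determined by $\Lambda$, such that the following holds for all $\varepsilon\le c$. If $V^*(\lambda\xi^*)\le\gamma_0+(\gamma-\gamma_0)/4$ for all $\lambda\in[0,1]$, then every iterate of (10) is admissible, $\|w^j\|_\infty\le\overline W$, and*

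$$\mathcal J(\xi^*,w^M)\le V^*(\xi^*)+C\varepsilon.$$

*Proof.* See Appendix F. ∎

The target is selected as $\xi^*:=\hat x(\varepsilon)$, and the updates are executed during $[\varepsilon,2\varepsilon]$. This requirement on the speed of learning takes the place of the large adaptation gains in [1]. The input applied to the system is

$$u(t):=\begin{cases}0,&t<2\varepsilon,\\ K\hat x(t)+w^M(t-2\varepsilon),&t\ge2\varepsilon.\end{cases} \tag{11}$$

## VI. Stability Analysis

Where $V^*$ is differentiable, let $u^*(x):=-\frac12R^{-1}G(x)^T\nabla V^*(x)^T$ denote the optimal feedback.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $V^*$ be differentiable on $\Omega$. There are gains $\alpha,M_1,k_T$ and a constant $\varepsilon_0>0$, all determined by $\Lambda$, with the following property. For every $\varepsilon\le\varepsilon_0$, every $x(0)=x^0\in X_0$, and all perturbations with $\bar d\le\varepsilon$, the system (1) under (6) and (9)–(11) satisfies the following.*

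1. *The solution is complete, $x(t)\in D\subset S$ for all $t\ge0$, and the actor weights are bounded by $\overline W$.*
2. *For all $t\ge0$, $|x(t)|\le Ce^{-c(t-T)}+C\bar d$.*
3. *If $\bar d=0$, then*
$$J-V^*(x^0)=\int_0^\infty(u-u^*(x))^TR\,(u-u^*(x))\,dt\le C\varepsilon.$$
4. *The model and its first derivatives are evaluated at no more than $C\varepsilon^{-2}\log(1/\varepsilon)$ points. For fully actuated systems, the number is at most $C\varepsilon^{-1/2}\log^2(1/\varepsilon)$. The updates take $O((n+m)^3)$ arithmetic operations per point.*

*Proof.* On $[0,2\varepsilon]$, the input is zero, so $|x(t)-x^0|\le C\varepsilon$ and $|\dot x_2|\le C$. Since $e^{-\varepsilon/\tau}\le\varepsilon$, (7) gives $|\chi|\le C\varepsilon$ on $[\varepsilon,2\varepsilon]$. Hence $|\xi^*-x^0|\le C\varepsilon$. By Lemma 3, $V^*(\lambda\xi^*)\le\gamma_0+C\varepsilon$ for all $\lambda\in[0,1]$, so Lemma 5 applies. The learned plan $(\xi^*,w)$, where $w:=w^M$, is therefore admissible, and

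$$\mathcal J(\xi^*,w)\le V^*(x^0)+C\varepsilon. \tag{12}$$

Let $z$ be its trajectory, let $\mu:=|z|+|w|$, and move the time origin to $2\varepsilon$. The closed-loop system is

$$\dot x=\Phi(x,w)+G(x)K(\hat x-x)+[0;d].$$

Let $Z_1:=|x-z|_P$ and $Z_2:=|\chi|$, both of which are initially at most $C\varepsilon$. While $Z_1\le c$, (2) and (7) yield

$$\dot Z_1\le(-c+C\mu)Z_1+C_1(Z_2+\bar d),\qquad \dot Z_2\le-Z_2/\tau+C(\mu+Z_1+Z_2+\bar d), \tag{13}$$

where $C_1\le C$. Consider the function $Z:=Z_1+(C_1+2)\tau Z_2$. For small $\tau$, the coefficient of $Z_2$ in $\dot Z$ is at most $-1$. As a result,

$$\dot Z\le(-c/2+C\mu)Z+C(\tau\mu+\bar d).$$

Using (3), $\|\mu\|\le C$, and $\bar d\le\varepsilon$, it follows that $Z\le C\varepsilon$. For small $\varepsilon$, the restriction $Z_1\le c$ is thus never violated, and $x$ stays within $C\varepsilon$ of $z(t)\in\Omega$. Together with Lemma 5, this proves item 1.

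By (4) and the bound on $w$, $\mu(t)\le Ce^{-c(t-T)}$ for all $t\ge0$. Substitution in (3) proves item 2.

If $\bar d=0$, then (3) gives $\|Z_1\|\le C\varepsilon$. The second inequality in (13) then gives $\|\hat x-x\|=\|Z_2\|\le C\varepsilon$. The actual motion is the trajectory of the plan $(x(0),\,w+K(\hat x-x))$, which is within $C\varepsilon$ of $(\xi^*,w)$. By (5) and (12), its cost is at most $V^*(x^0)+C\varepsilon$. The initial interval adds at most $C\varepsilon$, which proves the inequality in item 3.

In particular, $J<\gamma$, so $x$ stays in $\Omega$. There, the HJB equation (16) of Appendix D gives

$$\frac{d}{dt}V^*(x)+Q(x)+u^TRu=(u-u^*)^TR(u-u^*).$$

Integration proves the identity in item 3.

Finally, each update uses $2T/h$ points, so the total is $2TM/h$, plus one point for $(A,B)$. Substituting $T$, $M$, and $h$ proves item 4. ∎

Unlike the ultimate bound in [1], the residual in item 2 vanishes with the perturbations and does not depend on a function approximation error. A model error bounded by $\varepsilon$ on $D$ can be included in $d$.

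## VII. Examples

### A. A family with a differentiable value function

The converse HJB method [25] gives nonlinear examples in every dimension. Let $\sigma:=x_1+x_2$ and $V_0:=|x_1|^2+|\sigma|^2$. Select any smooth $g$, and any smooth $a$ with $a(0)=0$ and $\sigma^Ta(x)=0$. Let

$$f=-2\sigma+\tfrac12gg^T\sigma+a,\qquad Q=2V_0,\qquad R=I.$$

A direct computation gives $\dot V_0+Q+|u|^2=|u+g^T\sigma|^2$. Hence, if $\{V_0\le\gamma\}\subset S$, then $\Omega=\{V_0<\gamma\}$ and $V^*=V_0$ on $\Omega$. Theorem 2 applies for any number of inputs.

### B. A family that requires exponentially many evaluations

The following theorem shows that the bound $\Lambda$ does not make the problem easy on its own.

**Theorem 3.** *There are absolute constants $\Lambda,c_0,c_1>0$ such that, for every large $n$, a family of fully actuated problems with the following properties exists. Its members satisfy Assumptions 1 and 2 with the bound $\Lambda$, differ only in $f$, and share an initial state $x^0\in X_0$.*

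*Consider any causal, possibly randomized, controller that measures the full state exactly and evaluates $f$ and its derivatives at no more than $e^{c_1n}$ adaptively selected points. On some member of the family, $J\ge V^*(x^0)+c_0$ with probability at least $1/2$.*

*Proof.* See Appendix G. ∎

Differentiability of $V^*$ is the only hypothesis of Theorem 2 that is not imposed here. The guarantees in this paper are analytical, and no numerical simulations are reported.

## VIII. Conclusion

For smooth systems with a nondegenerate penalty, differentiability of the value function on a compactly contained sublevel set is shown to exclude spurious stationary plans. The resulting output-feedback controller is safe, exponentially convergent, and nearly optimal. It needs no rank condition and no initial guess. For a fixed bound $\Lambda$, the number of model evaluations is independent of the dimension, whereas without differentiability it can be exponential.

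The constants may grow at least exponentially with $\Lambda$. The result is therefore not dimension-free for families in which the cost level $\gamma$ grows with $n$. The controller learns a plan for the observed initial state, rather than a policy on all of $\Omega$, and it must finish learning within a short interval. Models that are only Lipschitz continuous and semidefinite penalties, both of which are allowed in [1], are not covered. These cases, and large model errors, are topics for further research.

## References

[1] S. M. N. Mahmud, M. Abudia, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, "Safety aware model-based reinforcement learning for optimal control of a class of output-feedback nonlinear systems," arXiv:2110.00271, 2021.

[2] R. Kamalapurkar, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for approximate optimal regulation," *Automatica*, vol. 64, 2016.

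[3] K. Graichen and N. Petit, "Incorporating a class of constraints into the dynamics of optimal control problems," *Optim. Control Appl. Methods*, 2009.

[4] Y. Yang, K. G. Vamvoudakis, H. Modares, et al., "Safety-aware reinforcement learning framework with an actor-critic-barrier structure," in *Proc. Am. Control Conf.*, 2019.

[5] S. M. N. Mahmud, M. Abudia, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, "Safe controller for output feedback linear systems using model-based reinforcement learning," arXiv:2204.01409, 2022.

[6] T. E. Ogri, M. Qureshi, Z. I. Bell, and R. Kamalapurkar, "Safe output-feedback adaptive optimal control of input-constrained control-affine nonlinear systems," arXiv:2406.18804, 2024.

[7] T. E. Ogri, M. Qureshi, Z. I. Bell, W. A. Makumi, and R. Kamalapurkar, "Safe output-feedback adaptive optimal control of affine nonlinear systems," arXiv:2510.20081, 2025.

[8] R. Kamalapurkar, J. A. Rosenfeld, and W. E. Dixon, "Efficient model-based reinforcement learning for approximate online optimal control," *Automatica*, vol. 74, 2016.

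[9] M. Akian, S. Gaubert, and S. Liu, "An adaptive multi-level max-plus method for deterministic optimal control problems," arXiv:2304.10342, 2023.

[10] W. Kang and L. C. Wilcox, "Mitigating the curse of dimensionality: Sparse grid characteristics method for optimal feedback control and HJB equations," *Comput. Optim. Appl.*, 2017.

[11] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," in *Proc. Int. Conf. Mach. Learn.*, 2023.

[12] T. Westenbroek, M. Simchowitz, M. I. Jordan, and S. S. Sastry, "On the stability of nonlinear receding horizon control: A geometric perspective," in *Proc. IEEE Conf. Decis. Control*, 2021.

[13] V. Roulet, S. Srinivasa, M. Fazel, and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control," *J. Mach. Learn. Res.*, 2025.

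[14] J. Kim, Y. Wang, Y. Bi, and J. Lavaei, "The landscape of deterministic and stochastic optimal control problems: One-shot optimization versus dynamic programming," *IEEE Trans. Autom. Control*, 2024.

[15] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," *Oper. Res.*, 2024.

[16] X. Chen, Y. Hu, and M. Zhao, "Landscape of policy optimization for finite horizon MDPs with general state and action," preprint, 2024.

[17] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[18] A. Fathi, "Regularity of $C^1$ solutions of the Hamilton-Jacobi equation," *Ann. Fac. Sci. Toulouse Math.*, 2003.

[19] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, 1969.

[20] H. J. Kelley, "Gradient theory of optimal flight paths," *ARS J.*, 1960.

[21] J. A. Rossiter, B. Kouvaritakis, and M. J. Rice, "A numerically robust state-space approach to stable-predictive control strategies," *Automatica*, 1998.

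[22] E. Trélat, "Optimal control and applications to aerospace: Some results and challenges," *J. Optim. Theory Appl.*, 2012.

[23] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[24] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[25] V. Nevistić and J. A. Primbs, "Constrained nonlinear optimal control: A converse HJB approach," Caltech, Tech. Rep., 1996.

## Appendix

### A. Proof of Lemma 1

The constants in this proof may depend on the system. If $(A,B)$ is not stabilizable, there are $\lambda$ with $\operatorname{Re}\lambda\ge0$ and a complex unit vector $v$ such that $v^HA=\lambda v^H$ and $v^HB=0$.

A trajectory with cost $J<\gamma$ stays in $\Omega$. There, $Q\ge c|x|^2$ and $|F+Gu-Ax-Bu|\le C(|x|^2+|x||u|)$. Hence

$$\Big|\frac{d}{dt}\big(e^{-\lambda t}v^Hx\big)\Big|\le C\big(Q+u^TRu\big).$$

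Since $x\in L^2$, the state tends to zero along a sequence of times, and integration gives $|v^Hx(0)|\le CJ$. Thus $|v^H\xi|\le CV^*(\xi)$ on $\Omega$. However, $V^*$ is differentiable at its minimizer $0$, so $V^*(\xi)=o(|\xi|)$, which is a contradiction. ∎

### B. Proof of Lemma 2

Since $|\dot z|\le C\mu$, it follows that $\|z\|_\infty^2\le2\|z\|\|\dot z\|\le C\mathcal J$. Since $\nabla Q(0)=0$, $|\nabla_z\ell|\le C\mu$. The bound on $\Psi$ and Young's convolution inequality then give the bounds on $p$.

(a) Let $\delta z:=z'-z$ and $\delta w:=w'-w$. Applying (2) and (3) with $e=G(z')\delta w$ gives $\|\delta z\|+\|\delta z\|_\infty\le C\Delta$. For small $\rho$, this keeps $Z\le c$ and $z'\in D$ for all time.

Let $r_\ell$ and $r_\Phi$ be the first-order Taylor remainders of $\ell$ and $\Phi$ at $(z,w)$. Then

$$\frac{d}{dt}(p^T\delta z)=-\nabla_z\ell\,\delta z+p^TG\,\delta w+p^Tr_\Phi.$$

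Since $p^T\delta z$ is integrable, integration gives (5) with $r=\int_0^\infty(r_\ell+p^Tr_\Phi)\,dt$. The remainders satisfy

$$|r_\ell|\le C(|\delta z|^2+|\delta w|^2),\qquad |r_\Phi|\le C\big((1+|w|)|\delta z|^2+|\delta z||\delta w|\big).$$

Using $\int|w||\delta z|^2\le\|w\|\|\delta z\|\|\delta z\|_\infty$, both integrate to at most $C\Delta^2$.

(b) Boundedness follows from the bounds above. Let two admissible plans be at distance $\Delta\le\rho/2$, and let a third plan be at distance $\Delta$ from the first, in any direction. Expand the cost of the third plan about each of the other two, and the cost of the first about the second. Subtraction shows that the difference of the two gradients, applied to a displacement of length $\Delta$, is at most $C\Delta^2$. This is the Lipschitz bound. For $\Delta>\rho/2$, the bound follows from boundedness.

(c) For small $\varsigma$, the plans are within $\rho$ of each other, and both trajectories lie in $\{|x|\le1/\Lambda\}$. Strong convexity gives

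$$r_\ell\ge c\big(|\delta z|^2+|K\delta z+\delta w|^2\big)\ge c'|\delta w|^2.$$

On the other hand, $\int|p^Tr_\Phi|\le C\sqrt\varsigma\,\|\delta w\|^2$. Decreasing $\varsigma$ completes the proof. ∎

### C. Proof of Lemma 3

Let $\xi\in\Omega$. Along a minimizing sequence, $\|w\|$ and $\|\dot z\|$ are bounded, and $z$ lies in $\Omega$. A subsequence has $w$ converging weakly and $z$ converging locally uniformly. Since $\Phi$ is affine in $w$, the limit is a trajectory. It is optimal by weak lower semicontinuity of the cost, and (5) forces $\psi=0$.

Applying (5) at an optimal plan gives

$$V^*(\xi')\le V^*(\xi)+p(0)^T(\xi'-\xi)+C|\xi'-\xi|^2\qquad\text{for }|\xi'-\xi|\le\rho. \tag{14}$$

Hence $\min\{V^*,\gamma\}$ is $C$-Lipschitz over distances up to $\rho$, and therefore over all distances. In particular, $\Omega$ is open.

At $\xi=0$, (14) gives $V^*(\xi')\le C|\xi'|^2$ for $|\xi'|\le\rho$. The same bound holds on the rest of $\Omega$, where $V^*<\gamma$. Along an admissible plan, therefore,

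$$\frac{d}{dt}\mathcal J_t\le-|z|^2/\Lambda\le-cV^*(z)\le-c(\mathcal J_t-E),$$

which proves the last claim. ∎

### D. Proof of Theorem 1

Consider the canonical equations

$$\dot z=F(z)+G(z)u,\qquad -\dot p=\nabla_z\big(F(z)+G(z)u\big)^Tp+\nabla Q(z)^T,\qquad u=-\tfrac12R^{-1}G(z)^Tp, \tag{15}$$

where $u$ is held fixed in the derivative. The right-hand side is $C$-Lipschitz for $z\in D$ and $|p|\le C$.

For an admissible plan, $Kz+w=\frac12R^{-1}(\psi-G^Tp)$. Its costate satisfies the second equation in (15) with $u=Kz+w$ and an added term $K^T\psi$. Hence $(z,p)$ solves (15) up to an additive error of at most $C|\psi(t)|$. For an optimal plan, it solves (15) exactly.

A *backward extension* of an optimal plan from $\Omega$ is obtained by solving (15) backward from $(z(0),p(0))$ and prepending the resulting arc, with $w=u-Kz$. If the extension is admissible, then the backward solution $p$ is its costate, so it has $\psi=0$.

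**Step 1: If $V^*$ is differentiable on $\Omega$, admissible backward extensions are optimal.** By (14), $p(0)=\nabla V^*(\xi)^T$ for every optimal plan from $\xi\in\Omega$. The gradient $\nabla V^*$ is continuous. Indeed, it is bounded, and by (14) each of its limit points at $\xi$ is a supergradient at $\xi$, hence equal to $\nabla V^*(\xi)$.

Along an optimal plan, the input is continuous and equal to $u^*(z)$, and $V^*(z(t))=\mathcal J_t$. Differentiation at $t=0$ gives

$$\nabla V^*(F+Gu^*)+Q+u^{*T}Ru^*=0\quad\text{on }\Omega. \tag{16}$$

Given an admissible extension, let $t_*$ be the first time at which its tail is optimal. This time exists by continuity. Suppose that $t_*>0$.

By Peano's theorem, the equation $\dot x=F+Gu^*(x)$ has a solution in $\Omega$ on a short interval ending at $t_*$, with $x(t_*)=z(t_*)$. By (16), this arc followed by the tail at $t_*$ is an optimal plan. Its state and costate therefore solve (15), with the same value at $t_*$ as the extension. By uniqueness for (15), the two agree just before $t_*$, and so do their inputs. This contradicts the definition of $t_*$, so $t_*=0$.

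**Step 2: The tail of a plan with small excess.** Fix an integer $T_0\le C$ such that $\gamma e^{-cT_0}\le\bar E$, with $c$ as in Lemma 3. Let an admissible plan have $E\le\bar E$. Its tail at $T_0$ then costs at most $\varsigma$.

Denote the input and the gradient of this tail by $w^+$ and $\psi^+$. Let $\bar w^+$ be an optimal input from $z(T_0)$, with costate $\bar p^+$. Parts (c) and (b) of Lemma 2 give

$$c\|w^+-\bar w^+\|^2\le\langle\psi^+,w^+-\bar w^+\rangle,\qquad \|\psi^+\|+|p(T_0)-\bar p^+(0)|\le C\|w^+-\bar w^+\|. \tag{17}$$

In particular, $\|w^+-\bar w^+\|+|p(T_0)-\bar p^+(0)|\le C\|\psi\|$.

**Step 3: A nearby optimal plan.** Suppose, in addition, that $V^*$ is differentiable on $\Omega$ and $\mathcal J\le\gamma_1$. It can be assumed that $\|\psi\|\le c$, since otherwise (8) follows from $E\le\gamma$.

Extend the optimal plan $(z(T_0),\bar w^+)$ backward for time $T_0$. By Step 2 and Grönwall's inequality for (15), the backward solution exists and stays within $C\|\psi\|$ of $(z,p)$ on $[0,T_0]$. The extension $(\bar\xi,\bar w)$ therefore satisfies

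$$|\bar\xi-\xi|+\|\bar w-w\|\le C\|\psi\|. \tag{18}$$

By (5), its cost is at most $\gamma_1+C\|\psi\|\le(\gamma_1+\gamma)/2$. By Step 1, it is optimal. Using (5) and Lemma 3,

$$\mathcal J(\xi,w)\le V^*(\bar\xi)+C\|\psi\|\le V^*(\xi)+C\|\psi\|.$$

**Step 4: The fully actuated case.** Let $(\bar\xi,\bar w)$ be an optimal plan that has an optimal, admissible backward extension of duration $t_1>0$. For a small $e\in\mathbb R^{2n}$, add a cubic polynomial $q$ to the position on the prepended arc, where

$$q(0)=\dot q(0)=0,\qquad [q(t_1);\dot q(t_1)]=e.$$

Since $g$ has a bounded right inverse, this motion is produced by a change of $w$ of size $O(|e|)$ on that arc. The new plan reaches $\bar\xi+e$ and then follows $\bar w$. The extension has $\psi=0$, so by (5) the new plan has excess $O(|e|^2)$. The same is then true of its tail, that is,

$$0\le\mathcal J(\bar\xi+e,\bar w)-V^*(\bar\xi+e)\le C|e|^2, \tag{19}$$

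where the constant, and the allowed size of $e$, also depend on $t_1$.

For the plan $(\bar\xi,\bar w)$ of Step 3, an extension of fixed duration $t_1=c$ is admissible, and it is optimal by Step 1. Expanding (5) about $(\bar\xi,\bar w)$ and using (18) gives $\mathcal J(\xi,w)\le\mathcal J(\xi,\bar w)+C\|\psi\|^2$. Then (19) with $e=\xi-\bar\xi$ gives $E\le C\|\psi\|^2$.

Under the hypothesis of part (b), a sufficiently short extension of any optimal plan from $\bar\xi\in\Omega$ is admissible, and hence optimal. By (19) and (5), $V^*$ is differentiable at $\bar\xi$. This proves part (b).

**Step 5: Arbitrary excess.** Steps 3 and 4 prove (8) when $E\le\bar E$. If $E>\bar E$, then the excess of the tail, which is continuous and tends to zero, equals $\bar E$ at some time. Applying (8) to that tail gives $\bar E\le C\|\psi\|^\kappa$. Hence $E\le\gamma\le(C\gamma/\bar E)\|\psi\|^\kappa$.

The last claim of part (a) follows by taking $\gamma_0$ close to $\gamma$ and enlarging $\Lambda$. ∎

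### E. Proof of Lemma 4

Let $\hat z$ and $\hat p$ be the piecewise linear interpolants of (9) on $[0,2T]$. On the $k$th interval, $|\hat z-z_k|\le Ch(|\hat z|+|w|)$. Since $w$ is bounded, $\hat z$ solves $\dot{\hat z}=\Phi(\hat z,w)+e$ with $|e|\le Ch(\mu+|\hat z-z|)$. For small $h$, the last term is absorbed in (2). Then (3) bounds $\hat z-z$ by $Ch$, in both $L^2$ and $L^\infty$. In particular, $z_k\in D$.

Similarly, $|\hat p-p_{k+1}|\le Ch(|\hat p|+|z_k|+|w|)$. The error $\tilde p:=\hat p-p$ therefore solves

$$-\dot{\tilde p}=\nabla_z\Phi(z,w)^T\tilde p+e',\qquad |e'|\le C|\hat z-z|+Ch\big(\mu+|p|+|\tilde p|\big).$$

By (4), $|\tilde p(2T)|=|p(2T)|\le Ce^{-cT}\le h$, provided $k_T$ is large. Variation of constants and the bound on $\Psi$ bound $\tilde p$ by $Ch$ in $L^2$ and $L^\infty$, after the term $Ch|\tilde p|$ is absorbed. Hence $\hat\psi-\psi$ is at most $Ch$ in both norms on $[0,T]$. Since $\hat\psi\in\mathcal W$, the first two claims follow.

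For the third claim, let $\varphi:=\psi-2Rw=2RKz+G(z)^Tp$. By Lemma 2, $\|\dot\varphi\|\le C$ for every admissible plan. Since $2Rw\in\mathcal W$, Poincaré's inequality gives

$$\|\psi-\Pi\psi\|_{L^2(0,T)}\le Ch. \tag{20}$$

It remains to bound $\psi$ after $T$, where $T\ge T_0$ for small $\varepsilon$. In the notation of (17), let $\Pi^+$ be the projection onto the space $\mathcal W$ shifted by $T_0$. Since $\Pi^+w^+=w^+$,

$$\langle\psi^+,w^+-\bar w^+\rangle=\langle\Pi^+\psi^+,w^+-\bar w^+\rangle-\langle\psi^+,(I-\Pi^+)\bar w^+\rangle.$$

Combining this identity with both parts of (17) gives

$$\|\psi^+\|\le C\big(\|\Pi\psi\|+\|(I-\Pi^+)\bar w^+\|\big).$$

The optimal input $\bar w^+$ equals $-\frac12R^{-1}$ times the function $\varphi$ of its own plan, so its derivative is bounded by $C$ in $L^2$. By Lemma 3, its norm after time $T-T_0$ is at most $Ce^{-cT}\le h$. Thus $\|(I-\Pi^+)\bar w^+\|\le Ch$. Together with (20), this proves the claim. ∎

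### F. Proof of Lemma 5

Let $E_j$ and $\psi^j$ be the excess and the gradient of $(\xi^j,w^j)$. It is shown by induction that $E_j\le\bar E$ and $\|w^j\|_\infty\le\overline W$. Both hold for $j=0$. If they hold for $j$, then the plan costs at most $\gamma_1$, so Theorem 1 and Lemma 4 apply.

Select $\alpha\le1/(2\Lambda)$. The update can be written as $w^{j+1}=(I-2\alpha R)w^j-\alpha(\hat\psi-2Rw^j)$, which gives

$$\|w^{j+1}\|_\infty\le(1-2\alpha/\Lambda)\overline W+\alpha(\bar\varphi+1)=\overline W.$$

For small $\alpha$ and large $M_1$, consecutive plans are within $\rho$ of each other. Using (5), the first bound in Lemma 4, and the Lipschitz bound on $V^*$,

$$E_{j+1}\le E_j-\frac\alpha4\|\Pi\psi^j\|^2+C\alpha h^2+C|\xi^{j+1}-\xi^j|.$$

By Theorem 1 and the last bound in Lemma 4, $\|\Pi\psi^j\|^2\ge cE_j^{2/\kappa}-h^2$. Hence

$$E_{j+1}\le E_j-c\alpha E_j^{2/\kappa}+C\alpha h^2+\frac C{M_1}\mathbf 1_{\{j<M_1\}}. \tag{21}$$

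Fix $\alpha$ small enough that the right-hand side is increasing in $E_j$ on $[0,\bar E]$. Then select $M_1$ large and $\varepsilon$ small, so that its value at $E_j=\bar E$ is at most $\bar E$. This closes the induction.

For $j\ge M_1$, the last term in (21) vanishes. If $\kappa=2$, then $E_M\le(1-c\alpha)^T\bar E+Ch^2\le C\varepsilon$, provided $k_T$ is large.

If $\kappa=1$, select $C_2\le C$ such that (21) gives $E_{j+1}\le E_j-c\alpha E_j^2/2$ whenever $E_j\ge C_2h$. While $E_j\ge C_2h$, the reciprocal $1/E_j$ increases by at least $c\alpha/2$ per update. Once $E_j\le C_2h$, monotonicity keeps it so. After $1/h$ updates, therefore, $E_M\le Ch\le C\varepsilon$. ∎

### G. Proof of Theorem 3

Let $g=I$, $R=I$, $Q=|x|^2$, and $x^0=[\mathbf e;0]$, where $\mathbf e$ is the first coordinate vector of $\mathbb R^n$. For the reference system $f=0$, the optimal feedback is $u=-x_1-\sqrt3x_2$, and the optimal cost from $x^0$ is $\sqrt3$. The optimal motion and input are parallel to $\mathbf e$. Write the input as $u_0(t)\mathbf e$. Since $u_0(0)=-1$, there is a $t_1>0$ such that $u_0\le-1/2$ and $|x|\le3/2$ on $[0,t_1]$.

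Let $r\in(0,1)$ be an absolute constant selected below. For each unit vector $\theta\perp\mathbf e$, define

$$f_\theta(x):=-\tfrac12\,\beta_1(\theta^Tx_1)\,\beta_2(|x|)\,\mathbf e.$$

The functions $\beta_1,\beta_2$ are smooth, with values in $[0,1]$. The first vanishes below $r/2$ and equals one above $r$. The second equals one below $2$ and vanishes above $3$.

*Uniform bounds.* The derivatives of $f_\theta$ are bounded independently of $n$ and $\theta$, and $f_\theta$ vanishes near the origin. Since $|f_\theta|\le|x|/r$, the estimate $\|x\|_\infty^2\le2\|x\|\|\dot x\|$ confines all trajectories of cost less than $2$ to a ball whose radius $\varrho$ depends only on $r$. Select

$$S=(-\varrho-2,\varrho+2)^{2n},\quad D=\{|x|\le\varrho+1\},\quad K=[-I,\ -\sqrt3I],\quad \gamma=2,\quad\gamma_0=\sqrt3.$$

Assumptions 1 and 2 then hold with an absolute $\Lambda$. Since $f_\theta$ vanishes whenever $x_1$ is parallel to $\mathbf e$, $V^*(\lambda x^0)\le\sqrt3$ for $\lambda\in[0,1]$. Thus $x^0\in X_0$.

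*The benefit of knowing $\theta$.* Let $\beta_3$ be a smooth function with values in $[0,1]$, supported in $[0,t_1]$ and equal to one on its middle third. Add $r\beta_3(t)\theta$ to the optimal reference position. For small $r$, this motion has $|x|\le2$ on $[0,t_1]$, and it is produced by the input

$$\big(u_0+\tfrac12\beta_1(r\beta_3)\big)\mathbf e+r\ddot\beta_3\,\theta.$$

The components along $\theta$ add $O(r^2)$ to the cost. Since $(u_0+\beta_1/2)^2-u_0^2\le-\beta_1/4$ on $[0,t_1]$, the component along $\mathbf e$ saves at least $t_1/12$. Fixing $r$ small gives $V^*(x^0)\le\sqrt3-c_0$ for every $\theta$, with $c_0:=t_1/24$.

*The difficulty of finding $\theta$.* Fix the random choices of a controller that makes at most $N$ evaluations. Run it on the reference system until its accumulated cost reaches $2$, or for as long as it stays in $S$ if that never happens.

The positions with $|x_1|\ge r/2$ visited in this run are covered by at most $1+16/r^2$ balls of radius $r/4$. To see this, select a new center whenever such a position is at distance at least $r/4$ from the last center. Leaving a ball takes a path of length at least $r/4$ along which $|x_1|\ge r/4$. This costs at least $2\int|x_1||x_2|\,dt\ge r^2/8$, which gives the count.

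The run on the system $f_\theta$ is identical unless the trajectory or an evaluation point meets the support of $f_\theta$. In that event, one of at most $N+1+16/r^2$ vectors $v$, each a center or the position part of an evaluation point, satisfies $|v|\le4$ and $\theta^Tv\ge r/4$.

For $\theta$ uniform on the unit sphere of $\mathbb R^k$ and a unit vector $v$, $\Pr(\theta^Tv\ge s)\le e^{-ks^2/2}$ [24, Lemma 2.2]. With $k=n-1$, the runs therefore differ with probability at most

$$\big(N+1+16/r^2\big)\,e^{-(n-1)r^2/512}.$$

For $N\le e^{c_1n}$, with $c_1:=r^2/1024$ and $n$ large, this probability is at most $1/2$. When the runs agree, $J\ge\sqrt3\ge V^*(x^0)+c_0$. Averaging over the random choices of the controller and applying Fubini's theorem yields a single $\theta$ with the stated property. ∎
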